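# SHARP BANDWIDTH CONDITIONS FOR LOCAL QUASI-LIKELIHOOD ESTIMATION WITH IMPUTED RESPONSES

Claude

*Autonomous unpublished manuscript*

*Abstract:* We study the local quasi-likelihood estimator that imputes responses missing at random with a bandwidth $h_0$ and smooths the completed sample with a bandwidth $h_2$. The covariate is scalar, the target is an interior point with selection probability in $(0,1)$, the quasi-likelihood is concave, and $nh_0,nh_2\to\infty$. When the imputed values are confined to a compact interval around the true mean, as in logistic regression, we prove asymptotic normality for every limiting ratio $h_0/h_2$, however slowly $nh_0$ grows. An additional bias of order $1/(nh_0)$ appears. For such a local linear fit, with a curved link and no oversmoothing, the limit stated by Chen, Fan, Li and Zhou (2006) holds if and only if $h_0/h_2\to0$ and $nh_0^2/h_2\to\infty$. Unconfined imputation is analyzed for two models and every degree $p\ge1$. In Poisson regression we find the exact constant in a logarithmic threshold that separates asymptotic normality from divergence. For least squares, under mild further conditions, we locate the change from a normal to a Cauchy limit and obtain the law at the threshold. A simple modification of the imputation rule restores the stated limit whenever $h_0/h_2\to0$.

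*Key words and phrases:* Bandwidth threshold, generalized linear models, local imputation, missing at random, nonlinearity bias, quasi-likelihood.

## 1. Introduction

Local polynomial fitting of a quasi-likelihood (Wedderburn (1974) and Fan, Heckman and Wand (1995)) is a standard way to estimate a regression function from binary, count or continuous responses. For responses missing at random, Chen, Fan, Li and Zhou (2006) proposed using it twice. A fit to the complete cases, with bandwidth $h_0$, supplies the missing values. A second fit, with bandwidth $h_2$, is made to the completed sample. Their Theorem 2 states that the result is asymptotically normal, with the variance of the complete-case estimator, when $nh_0^4\to0$ and $nh_0^2/\log(1/h_0)\to\infty$.

The closest related work concerns other smoothers. Chu and Cheng (1995) derived the asymptotic mean squared error of the imputed local linear smoother. Extensions cover several covariates (González-Manteiga and Pérez-González (2004)), local polynomials with correlated errors (Pérez-González, Vilar-Fernández and González-Manteiga (2009)), and local M-smoothers (Boente, González-Manteiga and Pérez-González (2009)). The dependence of the variance on $h_0/h_2$, through a convolution of kernels, is due to this line of work. To our knowledge, these papers do not determine how small $h_0$ may be, or what happens when it is too small.

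Our first aim is to answer these questions for a general quasi-likelihood. Throughout, we work at an interior point of a scalar covariate with $nh_0,nh_2\to\infty$. If the imputed values are kept in a compact interval around the true mean, asymptotic normality needs no further lower bound on $h_0$. The centering, however, acquires an explicit term of order $1/(nh_0)$. When its coefficient is nonzero and the fit is not oversmoothed, this term gives an exact lower limit on $h_0$ for the published result. It is a local version of the bias studied by Cordeiro and McCullagh (1991). Nonlinearity biases of this kind are familiar in semiparametric estimation; see Cattaneo, Crump and Jansson (2013).

Our second aim is to treat imputed values that are not confined, where a few sparse windows can dominate the estimator. Seifert and Gasser (1996) showed that such windows make the unconditional variance of local polynomials infinite, while Holzmann and Meister (2024) obtained moment bounds for fits to sufficiently many neighbors. We find sharp thresholds for every degree $p\ge1$ in two models. For Poisson responses, the threshold depends on the probability of a zero count, and the estimator diverges below it. For least squares, with some additional regularity, the limit below the threshold is a Cauchy law.

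Section 2 defines the estimator and gives the general limit theorem. Section 3 treats Poisson and least squares regression. Section 4 gives a modified imputation rule, and Section 5 notes what remains open. Conditions and proofs are in the Appendix.

## 2. Model and Methodology

### 2.1. The models

Let $(X_i,Y_i,\delta_i)$, $i=1,\ldots,n$, be independent and identically distributed. The covariate has density $f$. The response is seen only when $\delta_i=1$, and $P(\delta=1\mid X,Y)=\pi(X)$. Write
$$m(t)=E(Y\mid X=t),\qquad w(t)=\mathrm{Var}(Y\mid X=t),\qquad \xi_i=Y_i-m(X_i).$$
For a link $g$ with inverse $\mu$, the target is $\eta=g(m)$ near a fixed point $x$. The quasi-likelihood $Q$ with variance function $V$ has score
$$q(s,y)=\frac{\partial}{\partial s}Q\{\mu(s),y\}=\rho(s)\{y-\mu(s)\},\qquad \rho=\frac{\mu'}{V(\mu)}. \tag{2.1}$$
We do not require $w$ to be proportional to $V(m)$.

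Put $\pi_0=\pi(x)$ and $f_0=f(x)$. Let $\mu_0',\mu_0'',\rho_0,\rho_0'$ denote values at $\eta(x)$, and let $\sigma_0^2=w(x)/\mu_0'^2$.

### 2.2. The estimator with imputed values

Let $K$ be a kernel and $z(u)=(1,u,\ldots,u^p)^T$. At a point $t$, the first step maximizes
$$\sum_{j}\delta_jK(u_j)\,Q[\mu\{P(u_j)\},Y_j],\qquad u_j=\frac{X_j-t}{h_0}, \tag{2.2}$$
over polynomials $P$ of degree at most $p$. It returns $\hat m(t)=\mu\{\hat P(0)\}$. If there is no unique maximizer, it returns a fixed number $m_*$ in the range of $\mu$.

With $Y_i^*=\delta_iY_i+(1-\delta_i)\hat m(X_i)$, the estimator $\hat\beta_I$ maximizes
$$\sum_iK(v_i)\,Q[\mu\{z(X_i-x)^T\beta\},Y_i^*],\qquad v_i=\frac{X_i-x}{h_2}. \tag{2.3}$$
We call this the *original* estimator.

Under *bounded imputation*, $\hat m(t)$ is replaced by the nearest point of a fixed compact interval $\mathcal I$. This interval has $m(x)$ in its interior and lies in the response interval $\mathcal Y$ of Condition 1. In logistic or probit regression we may take $\mathcal I=[0,1]$, and the two estimators coincide.

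Write $N_0=nh_0$ and $N_2=nh_2$. We always assume that
$$h_0\to0,\qquad h_2\to0,\qquad N_0\to\infty,\qquad N_2\to\infty. \tag{2.4}$$
Let $\beta_k=\eta^{(k)}(x)/k!$ and $H=\mathrm{diag}(1,h_2,\ldots,h_2^p)$. The scaled estimation error is $\hat\Delta=H\{\hat\beta_I-(\beta_0,\ldots,\beta_p)^T\}$.

### 2.3. Asymptotic properties

Let $e_1=(1,0,\ldots,0)^T$ and $\mathbf K(u)=z(u)K(u)$, and set
$$S=\int\mathbf Kz^T,\quad U=\int u^{p+1}\mathbf K,\quad K^*=e_1^TS^{-1}\mathbf K,\quad \Omega=S^{-1}\Big(\int\mathbf K\mathbf K^T\Big)S^{-1}.$$
The bias found by Chen et al. (2006) is
$$B_n=\beta_{p+1}\big\{S^{-1}Uh_2^{p+1}+(1-\pi_0)(e_1^TS^{-1}U)e_1h_0^{p+1}\big\}. \tag{2.5}$$
For $0\le c<\infty$, define
$$\mathbf K_c(v)=\pi_0\mathbf K(v)+(1-\pi_0)\int\mathbf K(v-cu)K^*(u)\,du,\qquad \Sigma_c=\frac{\sigma_0^2}{\pi_0f_0}S^{-1}\Big(\int\mathbf K_c\mathbf K_c^T\Big)S^{-1}, \tag{2.6}$$
and define $\Sigma_\infty$ by taking $\mathbf K_\infty=\pi_0\mathbf K$. Their variance is $\Sigma_0$. Finally, let
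$$b=\frac{\sigma_0^2}{\pi_0f_0}\Big[\frac{\mu_0''}{2\mu_0'}\Big(\Omega_{11}-\int K^*z^T\Omega z\Big)+\frac{\rho_0'}{\rho_0}\int K^*\big(Kz^TS^{-1}z-z^T\Omega z\big)\Big]. \tag{2.7}$$

**Theorem 1.** *Assume Condition 1 in the Appendix, and let $h_0/h_2\to c\in[0,\infty]$.*

(i) *Under bounded imputation, there are nonrandom vectors $\lambda_n$ such that*
$$\sqrt{N_2}\,(\hat\Delta-\lambda_n)\xrightarrow{d}N(0,\Sigma_c),\qquad \lambda_n=B_n+\frac{(1-\pi_0)b}{N_0}e_1+o\Big(h_2^{p+1}+h_0^{p+1}+\frac1{N_0}\Big). \tag{2.8}$$

(ii) *If $\liminf nh_0^2/h_2>0$, then (2.8) also holds for the original estimator.*

Condition 1 asks for uniformly integrable squared errors in place of bounded fourth moments. It asks for continuity of $f$ at $x$ in place of two derivatives.

For $p=1$, the second term of (2.7) vanishes and
$$b=-\frac{\sigma_0^2\mu_0''}{2\pi_0f_0\mu_0'}\,\frac{\int u^2K^2}{\int u^2K}.$$
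Thus $b\ne0$ exactly when the link is curved at the target, meaning $\mu_0''\neq0$. This is always so for the log link. For the logit link it is so unless $m(x)=1/2$.

We say that the fit is *not oversmoothed* if $N_2(h_0+h_2)^{2p+2}=O(1)$. The conclusion of Chen et al. (2006, Theorem 2) then reads
$$\sqrt{N_2}\,(\hat\Delta-B_n)\xrightarrow{d}N(0,\Sigma_0). \tag{2.9}$$

**Corollary 1.** *Assume Condition 1, bounded imputation, $\pi_0<1$, $b\ne0$, and that the fit is not oversmoothed.*

(i) *If $p=1$, then (2.9) holds if and only if $h_0/h_2\to0$ and $nh_0^2/h_2\to\infty$.*

(ii) *For any $p$, if $h_0/h_2\to0$, then (2.9) holds if and only if $nh_0^2/h_2\to\infty$.*

The published bandwidth conditions are therefore neither necessary nor sufficient. Consider local linear logistic regression with $m(x)\neq1/2$, $h_2=n^{-1/5}$ and $h_0=n^{-\vartheta}$, $1/5\le\vartheta<1$. They require $1/4<\vartheta<1/2$, whereas the exact range is $1/5<\vartheta<3/5$. On the other hand, they allow $h_0=h_2=n^{-1/3}$, for which (2.9) is false. Step (A.5) of the published proof needs $h_0=o(h_2)$.

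## 3. Imputation With Unbounded Values

Theorem 1 leaves open the behavior of the original estimator when $\mu$ is unbounded and $nh_0^2/h_2\to0$. The relevant quantity is
$$\Lambda=2N_0\pi_0f_0,$$
which is asymptotically the expected number of complete cases in an imputation window.

### 3.1. Poisson regression

Put $a_1=1-e^{-m(x)}/2$, and $a_p=1-e^{-m(x)}$ for $p\ge2$.

**Theorem 2.** *Assume Condition 1, $p\ge1$ and $\pi_0<1$. Let $Y$ be Poisson given $X$, with $g=\log$ and $V(m)=m$. The original estimator behaves as follows.*

(i) *If $\liminf a_p\Lambda/\log N_2>1$ and $h_0/h_2\to c\in[0,\infty]$, then (2.8) holds.*

(ii) *If $\limsup a_p\Lambda/\log N_2<1$, then $\|\hat\Delta\|\to\infty$ in probability.*

It is classical that patterns of zeros can prevent a log-linear fit from existing (Haberman (1974)). Such windows receive the default value $m_*$ here. The divergence in (ii) comes from windows in which the fit exists but is enormous.

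For $p=1$, such a window must be roughly half empty, and nearly all its counts must be zero. For $p\ge2$, a short empty stretch is enough. The difference matters for rare events. When $m(x)=0.1$, the critical bandwidth for a quadratic fit is almost six times that for a linear fit.

### 3.2. Least squares regression

Now take $g(m)=m$ and $V\equiv1$, so that $b=0$. Define
$$s_n=\Lambda-\tfrac12\log N_2-2p\log\log N_2,\qquad R=N_2\Lambda^{p+1}e^{-\Lambda},\qquad T=R\{\log(e+R)\}^{p-1}. \tag{3.1}$$
Let $\xi,\xi'$ be independent errors from the conditional law at $x$. Let $\mathcal C$ be the Cauchy vector with
$$E\exp(\mathrm i\theta^T\mathcal C)=\exp\Big\{-\frac{\pi}{4}\,\frac{(1-\pi_0)E|\xi-\xi'|}{(p+1)!\,(p-1)!}\int|\theta^TS^{-1}\mathbf K(v)|\,dv\Big\}, \tag{3.2}$$
where $\pi/4$ is the numerical constant. Let $Z\sim N(0,\Sigma_0)$ be independent of $\mathcal C$.

**Theorem 3.** *Consider the original least squares estimator under Conditions 1 and 2, with $p\ge1$, $\pi_0<1$ and $nh_0^2/h_2=O(1)$. Suppose that $s_n\to s\in[-\infty,\infty]$. There are nonrandom $\lambda_n=B_n+o(h_2^{p+1})$ with the following properties.*

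(i) *If $s=\infty$, then $\sqrt{N_2}(\hat\Delta-\lambda_n)\xrightarrow{d}Z$.*

(ii) *If $s$ is finite, then $\sqrt{N_2}(\hat\Delta-\lambda_n)\xrightarrow{d}Z+4^{-p}e^{-s}\mathcal C$.*

(iii) *If $s=-\infty$, then $T/\sqrt{N_2}\to\infty$ and $(N_2/T)(\hat\Delta-\lambda_n)\xrightarrow{d}\mathcal C$.*

Larger values of $h_0$ are covered by Theorem 1(ii). Hence, in this model, if $h_0/h_2\to0$ and the fit is not oversmoothed, (2.9) holds if and only if $s_n\to\infty$.

The Cauchy term comes from windows with exactly $p+1$ complete cases, where the fit interpolates. The dominant configurations have their $p$ gaps on widely different scales. This produces the logarithmic factor in $T$.

## 4. A Modified Imputation Rule

All three failures can be avoided without confining the imputed values. When $nh_0^2\ge1$, use the original estimator. When $nh_0^2<1$, impute by the Nadaraya–Watson average of the complete cases with bandwidth $h_0$, and omit any incomplete case whose window is empty. The second step keeps degree $p$.

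**Theorem 4.** *Assume Condition 1 and $h_0/h_2\to0$. The modified estimator satisfies $\sqrt{N_2}(\hat\Delta-\lambda_n)\xrightarrow{d}N(0,\Sigma_0)$, with nonrandom $\lambda_n=B_n+o(h_2^{p+1})$.*

The rule works because the smoothing bias of a local average is already negligible at the bandwidths where a polynomial fit becomes unreliable.

## 5. Concluding Remarks

Our results describe when the imputed estimator can be trusted. They do not imply that it beats the best complete-case procedure; see Efromovich (2011) for the optimality of complete-case methods. For $p=1$, $\pi_0<1$ and $0<c<\infty$, the intercept has a smaller variance than at $c=0$, but its bias is multiplied by $1+(1-\pi_0)c^2$.

We have not treated boundary points, several covariates, data-driven bandwidths or bounded $nh_0$. The critical Poisson case $a_p\Lambda\sim\log N_2$ remains open. So does the exact threshold for models with $b=0$ other than that of Section 3.2.

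## Appendix. Proofs of Theorems 1–4

**Condition 1.**

(1) There is an interval $\mathcal Y$, containing the responses and the range of $\mu$, such that $Q\{\mu(\cdot),y\}$ is concave on $\mathbb R$ for every $y\in\mathcal Y$.

(2) The functions $\mu$ and $\rho$ have two continuous derivatives near $\eta(x)$, and $\rho_0\mu_0'>0$. The function $\eta^{(p+1)}$ is continuous near $x$.

(3) The functions $f$, $\pi$ and $w$ are continuous and positive at $x$.

(4) With the supremum taken over a neighborhood of $x$, $\mathcal U(M)=\sup_tE\{\xi^2I(|\xi|>M)\mid X=t\}\to0$ as $M\to\infty$.

(5) The kernel is a bounded symmetric density, continuous and positive on $(-1,1)$ and zero elsewhere.

**Condition 2.**

(1) For some $a,\alpha>0$, $K(u)\ge a(1-|u|)^\alpha$ on $(-1,1)$.

(2) The law of $\xi$ given $X=t$ is weakly continuous at $t=x$.

(3) We have $\log N_2\,\sup_{|t-x|\le2h_2}|\pi(t)f(t)-\pi_0f_0|\to0$.

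The last requirement holds if $\pi f$ is Hölder continuous at $x$ and $h_2$ is at most a negative power of $n$.

**Conventions.** The point $t$ ranges over $|t-x|<h_2$, and bounds are uniform in $t$ and meant for large $n$. Positive constants $C$ and $a$ may change from line to line. The *window* of $t$ is $(t-h_0,t+h_0)$, and $k(t)$ is the number of complete cases in it. Sums involving $u_j$ run over these cases. A variable $r(t)$ is *local* if it depends only on $t$ and these cases. The symbol $\sum_i'$ denotes a sum over incomplete cases with $|v_i|<1$. The *design* consists of all $(X_i,\delta_i)$.

The estimators use only observations within $h_0+h_2$ of $x$. The total variation distance between a binomial law and the Poisson law with the same mean is at most the success probability (Barbour and Hall (1984)). Here that probability is $O(h_0+h_2)$.

We may therefore assume that the complete and incomplete cases form independent Poisson processes, with intensities $n\pi f$ and $n(1-\pi)f$. All expectations below refer to this model. We use the Mecke formula (Last and Penrose (2017, Theorem 4.1)): the expected sum of a functional over the points equals the integral, against the intensity, of its expectation when a point is added at $t$.

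We also use an elementary fact about roots.

**(R)** Let $\Psi$ be a continuously differentiable gradient with $-\Psi'\succeq aI$ on the ball $\|\Delta-\Delta^*\|\le r$. If $\|\Psi(\Delta^*)\|<ar$, then $\Psi$ has a zero within $\|\Psi(\Delta^*)\|/a$ of $\Delta^*$. If its potential is globally concave, this zero is the unique maximizer.

Indeed, the radial derivative of the potential is negative on the boundary of the ball, so the maximum over the ball is interior.

**Lemma 1.** *If $r(t)$ is local, then*
$$\mathrm{Var}\sum\nolimits_i'r(X_i)\le CN_2\sup_t\big[\{Er(t)\}^2+N_0\mathrm{Var}\,r(t)\big].$$

**Proof.** Given the complete cases, the sum has variance $\int r^2n(1-\pi)f$ and mean $\int r\,n(1-\pi)f$. The first has expectation at most $CN_2\sup Er^2$. Since $r(t)$ and $r(t')$ are independent when $|t-t'|\ge2h_0$, the second has variance at most $CN_2N_0\sup\mathrm{Var}\,r$. ∎

For a bounded function $K^\dagger$ on $(-1,1)$ with integral one, put
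$$L(t)=(N_0\pi_0f_0)^{-1}\sum_jK^\dagger(u_j)\xi_j.$$
We take $K^\dagger=K^*$ except in the proof of Theorem 4.

**Lemma 2.** *Assume Condition 1 and $c_n=h_0/h_2\to c\in[0,\infty]$. Let $\hat m(t)\in\mathcal Y$ and $\chi(t)\in\{0,1\}$ be any local variables. Compute (2.3) with these imputed values, omitting incomplete cases with $\chi(X_i)=0$. Put $\hat r=\chi(\hat m-m)$ and $d_n(t)=E\hat r(t)$. Suppose that*
$$\bar d_n=\sup_t|d_n(t)|\to0,\qquad P\{\chi(t)=0\}=o(N_0^{-1}),\qquad \mathrm{Var}\{\hat r(t)-L(t)\}=o(N_0^{-1}). \tag{A.1}$$
*Then there are nonrandom vectors*
$$\lambda_n=\beta_{p+1}S^{-1}Uh_2^{p+1}+\frac{1-\pi_0}{\mu_0'}S^{-1}\int\mathbf K(v)d_n(x+h_2v)\,dv+o(h_2^{p+1}+\bar d_n) \tag{A.2}$$
*such that, with $K^\dagger$ in place of $K^*$ in (2.6),*
$$\hat\Delta-\lambda_n=\frac{S^{-1}}{N_2\pi_0f_0\mu_0'}\sum_i\delta_i\mathbf K_{c_n}(v_i)\xi_i+o_p(N_2^{-1/2}). \tag{A.3}$$
*Moreover, $\sqrt{N_2}(\hat\Delta-\lambda_n)\xrightarrow{d}N(0,\Sigma_c)$.*

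**Proof.** Let $\bar\eta_t$ be the Taylor polynomial of $\eta$ of degree $p$ at $t$. Put $\theta_i=\bar\eta_x(X_i)+z(v_i)^T\Delta$ and $\zeta_i=m(X_i)-\mu(\theta_i)$. The normalized score of (2.3) is
$$\Psi(\Delta)=\frac1{N_2f_0}\sum_i\mathbf K(v_i)\rho(\theta_i)\big[\delta_i(\xi_i+\zeta_i)+(1-\delta_i)\{\hat r(X_i)+\chi(X_i)\zeta_i\}\big].$$
Let $\psi=E\Psi$ and $F_0=\rho_0\mu_0'S$. By Taylor's theorem, $F_0^{-1}\psi(0)$ has the form on the right of (A.2). Also $\psi'(\Delta)\to-F_0$ as $n\to\infty$ and $\Delta\to0$. By (R), $\psi$ has a zero $\lambda_n=\{F_0+o(1)\}^{-1}\psi(0)$, which satisfies (A.2).

Since $E|\hat r(t)|\to0$, the law of large numbers gives $\Psi'(0)=-F_0+o_p(1)$. Further, $\Psi''=O_p(1)$ uniformly on a fixed neighborhood of zero. Once $\Psi(\lambda_n)=o_p(1)$ is shown, (R) yields
$$\hat\Delta-\lambda_n=\{F_0+o_p(1)\}^{-1}\Psi(\lambda_n).$$

At $\Delta=\lambda_n$, both $\zeta_i$ and $\rho(\theta_i)-\rho_0$ are nonrandom functions of $X_i$ that tend to zero uniformly. Let
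$$\Gamma_n=\sum_i\mathbf K(v_i)\{\delta_i\xi_i+(1-\delta_i)L(X_i)\}.$$
The difference $N_2f_0\Psi(\lambda_n)-\rho_0\Gamma_n$ has mean zero. Its complete-case terms are $o(1)(1+|\xi_i|)$. By (A.1) and $EL^2=O(N_0^{-1})$, its other terms are local variables with mean $o(1)$ and variance $o(N_0^{-1})$. Lemma 1 shows that the difference has variance $o(N_2)$.

Next replace $\sum_i'\mathbf K(v_i)L(X_i)$ by its conditional mean given the complete cases, and then replace $(1-\pi)f$ by $(1-\pi_0)f_0$. By the two bounds in the proof of Lemma 1, the errors have second moments $O(N_2/N_0)$ and $o(N_2)$. The result is
$$\frac{1-\pi_0}{\pi_0}\sum_i\delta_i\xi_i\int\mathbf K(v_i-c_nu)K^\dagger(u)\,du.$$
Thus $\Gamma_n=\pi_0^{-1}\sum_i\delta_i\mathbf K_{c_n}(v_i)\xi_i+o_p(\sqrt{N_2})$.

The functions $\mathbf K_{c_n}$ are uniformly bounded. They converge to $\mathbf K_c$ in $L^2$ by Plancherel's theorem and dominated convergence. Only cases within $h_0+h_2$ of $x$ contribute, so Condition 1(4) gives Lindeberg's condition. This proves $\Psi(\lambda_n)=O_p(N_2^{-1/2})$, (A.3), and the normal limit. ∎

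**Lemma 3.** *Assume Condition 1. Under bounded imputation, $\mathrm{Var}\{\hat m(t)-L(t)\}=o(N_0^{-1})$ and*
$$E\hat m(t)-m(t)=\mu_0'\big(\beta_{p+1}e_1^TS^{-1}Uh_0^{p+1}+b/N_0\big)+o(h_0^{p+1}+N_0^{-1}).$$
*If $N_2=O(N_0^2)$, the bounded and original estimators agree with probability tending to one.*

**Proof.** The normalized first-step score is
$$\Psi_t(\Delta)=(N_0\pi_0f_0)^{-1}\sum_j\mathbf K(u_j)\,q\{\bar\eta_t(X_j)+z(u_j)^T\Delta,Y_j\}.$$
As in Lemma 2, its mean $\psi_t$ has a zero $\Delta^*=\beta_{p+1}S^{-1}Uh_0^{p+1}+o(h_0^{p+1})$, and $F=-\psi_t'(\Delta^*)\to F_0$.

For $k=0,1,2$, let $A_k=\Psi_t^{(k)}(\Delta^*)-\psi_t^{(k)}(\Delta^*)$. Let $A_3$ be $N_0^{-1}\sum_j(1+|\xi_j|)$ minus its mean, the sum being over the window. Put $\Upsilon=\Upsilon(t)=\sum_{k=0}^3\|A_k\|$.

Each entry of each $A_k$ is a centered Poisson sum with terms bounded by $C(1+|\xi_j|)/N_0$. Split it according to whether $|\xi_j|\le M$, where $M\ge1$, and center both parts. The first part has fourth moment at most $C_M/N_0^2$. The second has variance at most $C\mathcal U(M)/N_0$. Hence $N_0\Upsilon^2$ is uniformly integrable over $n$ and $t$.

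Fix a small $\varsigma>0$. On $\{\Upsilon\le\varsigma\}$, (R) gives a unique maximizer $\Delta^*+D$ with $\|D\|\le C\Upsilon$, and the fitted value lies inside $\mathcal I$. Taylor expansion gives
$$FD=A_0+A_1D+\tfrac12\psi_t''(\Delta^*)[D,D]+O\{\omega(\Upsilon)\Upsilon^2\},$$
where $\omega$ is a fixed bounded function with $\omega(0+)=0$. Put $D_0=F^{-1}A_0$ and $\eta^*=\eta(t)+e_1^T\Delta^*$. Substituting $D=D_0+O(\Upsilon^2)$ on the right and expanding $\mu$, we obtain
$$\hat m(t)=\mu(\eta^*)+\mu'(\eta^*)e_1^TD_0+\mathcal Q+\mathcal R, \tag{A.4}$$
$$\mathcal Q=\mu'(\eta^*)e_1^TF^{-1}\big\{A_1D_0+\tfrac12\psi_t''(\Delta^*)[D_0,D_0]\big\}+\tfrac12\mu''(\eta^*)(e_1^TD_0)^2,$$
with $|\mathcal R|\le\omega(\Upsilon)\Upsilon^2$ after enlarging $\omega$.

On $\{\Upsilon>\varsigma\}$, define $\mathcal R$ by (A.4). Because $\hat m$ is bounded, we have $|\mathcal R|\le C\Upsilon^2$ and $|\mathcal Q+\mathcal R|\le C\Upsilon$ there. Thus $|\mathcal Q+\mathcal R|\le C\min(\Upsilon,\Upsilon^2)$ everywhere. Uniform integrability now gives
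$$E|\mathcal R|=o(N_0^{-1}),\qquad E(\mathcal Q+\mathcal R)^2=o(N_0^{-1}).$$
The difference $\mu'(\eta^*)e_1^TD_0-L(t)$ is a centered Poisson sum with terms $o(1)(1+|\xi_j|)/N_0$. The variance claim follows.

For the mean, $ED_0=0$. By (2.1) and the covariance formula for Poisson sums,
$$N_0\pi_0f_0E(D_0D_0^T)\to\sigma_0^2\Omega,\qquad N_0\pi_0f_0F^{-1}E(A_1D_0)\to\sigma_0^2\frac{\rho_0'}{\rho_0}S^{-1}\int\mathbf K\,z^TS^{-1}\mathbf K.$$
Also, for fixed $D$,
$$F^{-1}\psi_t''(\Delta^*)[D,D]\to-\Big(\frac{2\rho_0'}{\rho_0}+\frac{\mu_0''}{\mu_0'}\Big)S^{-1}\int\mathbf K\,(z^TD)^2.$$
Therefore $N_0E\mathcal Q\to\mu_0'b$, which proves the formula for the mean.

For the last claim, it suffices to show that, with probability tending to one, $\Upsilon(X_i)\le\varsigma$ for all incomplete cases with $|v_i|<1$. Use the same split at $M$. By Bernstein's inequality, the bounded parts exceed $\varsigma/2$ at some such case with probability $O(N_2e^{-a_MN_0})=o(1)$.

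The other parts are at most $CN_0^{-1}\sum_j|\xi_j|I(|\xi_j|>M)+C\mathcal U(M)$. Every window lies in one of $O(1+N_2/N_0)$ fixed intervals of length $4h_0$. For large $M$, Chebyshev's inequality on each interval bounds the probability that these parts exceed $\varsigma/2$ anywhere by
$$C(1+N_2/N_0)\,\mathcal U(M)/N_0\le C\mathcal U(M).$$
Let $n\to\infty$ and then $M\to\infty$. ∎

The next two lemmas are needed only for Theorem 3. For a set $J$ of $p+1$ nodes, let $\mathcal L_j$, $j\in J$, be the Lagrange basis polynomials, and put
$$\Pi_{J,j}=\prod_{l\in J\setminus\{j\}}|u_j-u_l|^{-1},\qquad \Pi_J=\max_{j\in J}\Pi_{J,j}.$$
For nodes in $(-1,1)$ we have $|\mathcal L_j(0)|\le\Pi_J$.

**Lemma 4.** *Let $J$ consist of independent uniform nodes $u_0,\ldots,u_p$ on $(-1,1)$, with $p\ge1$.*

(i) *For $y\ge1$, $P(\Pi_J>y)\le C(1+\log y)^{p-1}/y$.*

(ii) *For each interval $A\subset(-1,1)$ of positive length, as $y\to\infty$,*
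$$P(\Pi_J>y,\ u_0\in A)\sim\frac{|A|}2\cdot\frac{(p+1)(\log y)^{p-1}}{2(p-1)!\,y}.$$

(iii) *Given $\Pi_J>y$, the following hold with probability tending to one. The diameter of $J$ is at most $4e^{-\sqrt{\log y}}$. If $j_1,j_2$ index the closest pair, then, uniformly for $|u|\le1$ and with a sign not depending on $j$ or $u$,*
$$\mathcal L_j(u)=\pm\Pi_J\big[(u-u_0)^p\{I(j=j_1)-I(j=j_2)\}+o(1)\big].$$

**Proof.** Given $u_0$, the distances $|u_l-u_0|$ are independent. Their density is at most one on $(0,2)$ and equals one on $(0,1-|u_0|)$. Write them as $2e^{-\tau_l}$. Lebesgue measure on $(0,2)^p$ becomes $2^p$ times the law of independent standard exponentials $\tau_l$. Hence the set $\{\Pi_{J,0}>y\}=\{\sum_l\tau_l>\log(2^py)\}$ has measure
$$y^{-1}\sum_{k<p}\{\log(2^py)\}^k/k!.$$
This proves (i).

Call $J$ *separated about $u_0$* if all $\tau_l$ and all $|\tau_l-\tau_{l'}|$, $l\ne l'$, exceed $\sqrt{\log y}$. Given their sum, exponentials are uniform on a simplex. The nonseparated part of the above set thus has relative measure $o(1)$. It follows that
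$$P(\Pi_{J,0}>y\mid u_0)\sim\frac{(\log y)^{p-1}}{(p-1)!\,y}.$$
Moreover, outside an event of probability $o\{(\log y)^{p-1}/y\}$, $J$ is separated about every $u_j$ with $\Pi_{J,j}>y$.

If $J$ is separated about $u_j$, then $u_j$ belongs to the closest pair. The signed products $\prod_{l\ne i}(u_i-u_l)$ for the two members $i$ of that pair have ratio $-1+o(1)$. For every other node $i$, $\Pi_{J,i}=o(\Pi_{J,j})$. Outside the exceptional event, for fixed $\varepsilon>0$ and large $y$, we therefore have
$$2I\{\Pi_J>(1+\varepsilon)y\}\le\sum_jI(\Pi_{J,j}>y)\le2I(\Pi_J>y).$$
Separated nodes are within $4e^{-\sqrt{\log y}}$ of one another. Restricting their location to $A$, taking expectations and letting $\varepsilon\to0$ gives (ii). The same facts and the product formula for $\mathcal L_j$ give (iii). ∎

**Lemma 5.** *Assume Conditions 1(5) and 2(1), and $p\ge1$. Let $u_1,\ldots,u_k$ be independent, with densities at most one on $(-1,1)$. Let $W_j$ be the weights of the local polynomial least squares fit at zero, and $\|W\|_1=\sum_j|W_j|$.*

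(i) *There is $\nu\in(1,2]$ such that $E\|W\|_1^\nu\le C_k$ for every $k\ge p+2$.*

(ii) *There is $k_0\ge p+2$ such that $E\|W\|_1^4\le Ck^2$ for every $k>k_0$.*

**Proof.** By Jacobi's theorem (see Berman (1988)), a weighted least squares polynomial is a convex combination of the interpolants on subsets $J$ of size $p+1$. The coefficients depend only on the nodes and their weights. In addition, $W$ minimizes $\sum_jW_j^2/K(u_j)$ subject to $\sum_jW_jz(u_j)=e_1$. These facts and the Cauchy–Schwarz inequality give
$$\|W\|_1\le(p+1)\max_J\Pi_J,\qquad \|W\|_1\le C\sqrt k\,\min_J\frac{\Pi_J}{\min_{j\in J}K(u_j)^{1/2}}. \tag{A.5}$$
Each ratio on the right has a polynomially decaying tail. The minimum over sufficiently many disjoint sets $J$ therefore has a bounded fourth moment. This proves (ii).

For (i), form $J^\circ$ from the first $p+2$ nodes by deleting one member of their closest pair. For each $j\in J^\circ$, the gap within that pair is at most the geometric mean $\Pi_{J^\circ,j}^{-1/p}$. Sum over the possible labels and integrate out the deleted node. This gives
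$$E\Pi_{J^\circ}^{\nu_1}\le CE\prod_{l=2}^{p+1}|u_1-u_l|^{-\nu_1+1/p}\le C,\qquad 1<\nu_1<1+1/p.$$
Choose $\varepsilon>0$ with $\nu_1(1-\varepsilon/2)>1$, and let $\mathcal E=\{\min_jK(u_j)<y^{-\varepsilon}\}$. The second bound in (A.5) gives
$$P(\|W\|_1>y,\ \mathcal E^c)\le C_ky^{-\nu_1(1-\varepsilon/2)}.$$

For $0<\nu_2<1$ and any $j$, $E(\Pi_J^{\nu_2}\mid u_j)$ is bounded. To see this, integrate $\Pi_{J,i}^{\nu_2}$ first over the nodes other than $u_i,u_j$, and then over $u_i$ if $i\ne j$. The first bound in (A.5) and Condition 2(1) now give
$$P(\|W\|_1>y,\ \mathcal E)\le C_ky^{-\nu_2-\varepsilon/\alpha}.$$
For $\nu_2$ near one, both tail exponents exceed one. ∎

**Proof of Theorem 1.** Apply Lemma 2 with $\chi\equiv1$. Lemma 3 verifies (A.1) and evaluates (A.2), since $\int\mathbf K=Se_1$. This proves (i). Part (ii) follows from the last claim of Lemma 3, because $N_0^2/N_2=nh_0^2/h_2$. ∎

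**Proof of Corollary 1.** If $h_0/h_2\to0$, Theorem 1 shows that (2.9) holds exactly when $\sqrt{N_2}(\lambda_n-B_n)\to0$. This is equivalent to $\sqrt{N_2}/N_0\to0$, proving (ii).

Now let $p=1$ and $h_0/h_2\to c>0$ along a subsequence. Then $\sqrt{N_2}/N_0\to0$, and the left side of (2.9) has limit $N(0,\Sigma_c)$. Let $\hat K$ be the Fourier transform of $K$, with $\hat K(\pm\infty)=0$. The first entry of $\mathbf K_c$ has transform $\hat K(\omega)\{\pi_0+(1-\pi_0)\hat K(c\omega)\}$. The factor in braces has modulus below one for $\omega\ne0$. Hence $(\Sigma_c)_{11}<(\Sigma_0)_{11}$, and (2.9) fails. ∎

**Proof of Theorem 2.** Up to a constant, (2.2) is
$$\ell(P)=\sum_jK(u_j)\{Y_jP(u_j)-e^{P(u_j)}\}.$$
Let $\|P\|$ be the Euclidean norm of the coefficients of $P$.

(i) Put $\phi(y)=1+y\log(2y)$, with $\phi(0)=1$. For integers $y\ge0$ and real $s$,
$$ys-e^s+1\le\phi(y)-\tfrac12|s|\,I(s>0\text{ or }y\ge1).$$
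For $s>0$ this follows from $ys-e^s/2\le y\log(2y)$, and for $s\le0$ it is immediate. A maximizer has $\ell(\hat P)\ge\ell(0)$, so
$$\sum_jK(u_j)|\hat P(u_j)|\,I\{\hat P(u_j)>0\text{ or }Y_j\ge1\}\le2\sum_jK(u_j)\phi(Y_j). \tag{A.6}$$
The expectation $E\{e^{\phi(Y)/2}\mid X\}$ is bounded near $x$. By Chernoff's inequality, for a suitable $C_1$ the right side of (A.6) is at most $C_1\Lambda$, except with probability at most $e^{-\Lambda}$.

Fix $\varepsilon>0$. For $P$ with $\|P\|=1$ and $P(0)\ge0$, let $N(P)$ count the complete cases with $K(u_j)>\varsigma$ that satisfy one of the following:

- $P(u_j)>2\varsigma$;
- $P(u_j)<-2\varsigma$ and $Y_j\ge1$.

The part of $(-1,1)$ where $|P|\le2\varsigma$ or $K\le\varsigma$ has length tending to zero with $\varsigma$, uniformly in $P$. When $p=1$, $P$ is positive on at least half of $(-1,1)$. Thus, for small $\varsigma$, $N(P)$ is Poisson with mean at least $(a_p-\varepsilon)\Lambda$.

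Take a finite $\varsigma$-net of these polynomials in the supremum norm on $[-1,1]$. If $\hat P(0)>M$, then $\|\hat P\|>M$. Outside the exceptional event, (A.6) shows that the member $P$ of the net nearest to $\hat P/\|\hat P\|$ has
$$N(P)\le C_1\Lambda/(M\varsigma^2).$$
For large fixed $M$, the Poisson lower tail bound shows that this has probability at most $e^{-(a_p-2\varepsilon)\Lambda}$ for each member of the net.

Take also $e^M>\max\{m_*,m(x)\}$. The expected number of imputed values in (2.3) exceeding $e^M$ is $O\{N_2e^{-(a_p-2\varepsilon)\Lambda}\}$, which tends to zero for small $\varepsilon$. Theorem 1(i) applies with $\mathcal I=[0,e^M]$.

(ii) Put $D=3\log N_2$ and fix a small $d>0$. Let
$$P^\circ(u)=D(1-u/d)\quad(p=1),\qquad P^\circ(u)=D(1-u^2/d^2)\quad(p\ge2).$$
For $k=1,\ldots,p+1$, let $u_k^\circ\in(0,d]$ solve $P^\circ(u)=\log k$. The mutual distances of these points are of exact order $1/D$. Let $\mathcal B_t$ be the event that both of the following hold.

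- The part of the window where $P^\circ>-D$ has exactly $p+1$ complete cases. For each $k$, one of them has $u_j$ within $D^{-2p-2}$ of $u_k^\circ$ and has response $k$.
- The rest of the window has at most $D^2$ complete cases, all with response zero.

The first part is a fraction $1/2+d$ of the window if $p=1$, and a fraction $\sqrt2d$ if $p\ge2$. The cases with zero response in the second part number at most $D^2$ with probability tending to one, since $\Lambda=O(D)$. Hence, for small $d$ and some $\varepsilon>0$,
$$\Pr(\mathcal B_t)\ge D^{-C}e^{-(a_p+2d)\Lambda}\ge N_2^{-1+\varepsilon}.$$

On $\mathcal B_t$, the gradient of $\ell$ at $P^\circ$ is $O(D^{-2p-1}+D^2e^{-D})$. By Lagrange's formula, the $p+1$ special nodes satisfy $\sum P(u_j)^2\ge aD^{-2p}\|P\|^2$ for every $P$. So the negative Hessian is at least $aD^{-2p}I$ on the unit ball about $P^\circ$. By (R), there is a unique maximizer within $O(1/D)$ of $P^\circ$. Thus $\hat m(t)\ge N_2^2$.

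Choose at least $aN_2/N_0$ intervals of length $h_0$ in $(x-h_2/2,x+h_2/2)$, separated by $2h_0$. Consider, for each, the event that it contains an incomplete case and that $\mathcal B_t$ occurs at the leftmost one. These events are independent, and each has probability at least $N_2^{-1+\varepsilon}/2$. Since $N_0=O(\log N_2)$, one of them occurs with probability tending to one.

With probability tending to one, (2.3) involves at least $p+1$ positive responses, and so has a unique maximizer. Its intercept equation then gives
$$\sum_iK(v_i)\exp\{z(v_i)^TH\hat\beta_I\}=\sum_iK(v_i)Y_i^*\ge aN_2^2.$$
As $\sum_iK(v_i)=O_p(N_2)$, it follows that $\|H\hat\beta_I\|\to\infty$ in probability. ∎

**Proof of Theorem 3.** Note that $h_0/h_2=N_0/N_2\to0$. For finite $s$, substitution in (3.1) gives $T/\sqrt{N_2}\to4^{-p}e^{-s}$. The same is true for $s=\pm\infty$, because $T$ decreases in $\Lambda>p+1$. Put $T_+=\sqrt{N_2}+T$. Case distinctions below are made along subsequences.

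*Step 1: the normal part.* When $k(t)\ge p+1$, write $\mathcal N(t)=\sum_jW_j(t)\xi_j$. Define the artificial imputation
$$\tilde m(t)=m(t)+I\{k(t)>k_0\}\mathcal N(t),$$
and let $S_t=(N_0\pi_0f_0)^{-1}\sum_j\mathbf K(u_j)z(u_j)^T$.

On $\{\|S_t-S\|\le\varsigma\}$, with $\varsigma$ small, we have $k(t)>k_0$. On this event $W_j$ differs from the weight of $\xi_j$ in $L(t)$ by at most $C\varsigma/N_0$. The complement has probability $O(e^{-aN_0})$. By Lemma 5(ii) and the Cauchy–Schwarz inequality,
$$E\{\tilde m(t)-m(t)-L(t)\}^2\le C\varsigma^2/N_0+O(N_0e^{-aN_0/2}). \tag{A.7}$$
Since $\varsigma$ is arbitrary, Lemma 2 applies with $d_n=0$. The corresponding error $\tilde\Delta$ satisfies (A.3), with $\lambda_n=B_n+o(h_2^{p+1})$. By linearity,
$$\hat\Delta-\tilde\Delta=\frac{\{S+o_p(1)\}^{-1}}{N_2f_0}\sum\nolimits_i'\mathbf K(v_i)(\hat m-\tilde m)(X_i). \tag{A.8}$$

*Step 2: negligible parts of the sum in (A.8).* When $k(t)\ge p+1$, Jacobi's theorem and the remainder formula for interpolation give
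$$\Big|\sum_jW_j(t)m(X_j)-m(t)\Big|\le Ch_0^{p+1}.$$
These terms total $O_p(N_2h_0)=o_p(\sqrt{N_2})$, since $h_0\sqrt{N_2}=O(h_2)$. The remaining terms have $k(t)\le k_0$.

If $\Lambda>2\log N_2$, their expected number is $O(N_2\Lambda^{k_0}e^{-0.9\Lambda})=o(1)$, and (i) follows. Suppose then that $\Lambda\le2\log N_2$. Condition 2(3) gives $P\{k(t)=k\}\sim\Lambda^ke^{-\Lambda}/k!$ for fixed $k$. The terms with $k(t)\le p$ are bounded, and they total $O_p(R/\Lambda)=o_p(T_+)$.

For the terms $\mathbf K(v_i)\mathcal N(X_i)$ with $p+2\le k(X_i)\le k_0$, divide the line into cells of length $2h_0$. There are $O(N_2/\Lambda)$ relevant cells. The cell sums have mean zero, and those over even cells, or over odd cells, are independent. By Lemma 5(i), each has $\nu$th absolute moment at most $C\Lambda^{\nu+k_0}e^{-\Lambda}$.

For independent centered variables, $E|\sum Z_l|^\nu\le2\sum E|Z_l|^\nu$ (von Bahr and Esseen (1965)). The total thus has $\nu$th absolute moment at most
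$$CR\Lambda^{k_0}\le CT_+(\log T_+)^{k_0}=o(T_+^\nu),$$
and is $o_p(T_+)$.

Only the terms with $k(t)=p+1$ remain. By Lemma 4(i), their sum has absolute moment of order $9/10$ at most $CR$. If $R\le N_2^{2/5}$, the sum is $O_p(N_2^{4/9})$, and (i) follows again. From now on let $R>N_2^{2/5}$. Then $\Lambda\le5\log T$ and $R(\log T)^{p-1}/T\to1$.

*Step 3: clusters.* Call a set $J$ of $p+1$ complete cases a *cluster* if they are exactly the complete cases in the window of some incomplete case with $|v_i|<1$. Let $M_J$ be the number of such incomplete cases, and let $\Xi_J$ be the sum of $\mathbf K(v_i)\mathcal N(X_i)$ over them. The quantity $\Pi_J$ does not depend on the center of the window. We must find the limit of $T^{-1}\sum_J\Xi_J$.

Let $P_t$ and $E_t$ refer to the model in which an incomplete case is added at $t$ and $k(t)$ is conditioned to equal $p+1$. Under $P_t$, let $J$ denote the cluster of that case. For nonnegative $\varphi_J$, the Mecke formula gives
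$$E\sum_J\varphi_J=\{1+o(1)\}\frac{(1-\pi_0)f_0}{(p+1)!}\int_{-1}^1R\,E_{x+h_2v}(\varphi_J/M_J)\,dv. \tag{A.9}$$
Under $P_t$, the nodes of $J$ are independent with density $1/2+o(1)$. The cases in $J$ are independent of all other data, which we call the *outside data*.

Let $G_\pm$ be the distance from $t\pm h_0$ outward to the next complete case, capped at $2h_0$. Let $M^*$ count the incomplete cases in $(t-G_-,t+G_+)$, including the one at $t$. Then $1\le M_J\le M^*$. The variables $M^*$, $nG_+$ and $nG_-$ depend only on the outside data. They have bounded second moments, since $nG_\pm$ have uniformly exponential tails.

Fix $\varepsilon\in(0,1)$. Call $J$ *large* if $M_J\Pi_J>\varepsilon T$, and *small* otherwise. For any event $\mathcal E$ determined by the outside data, Lemma 4(i) gives
$$R\,P_t(J\text{ large},\ \mathcal E)\le C\varepsilon^{-1}E_t\{M^*I(\mathcal E)\}. \tag{A.10}$$
When $\varepsilon T/M^*<1$, this uses the trivial bound $R\le T<M^*/\varepsilon$. In particular, the expected number of large clusters is bounded.

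Clusters consist of consecutive complete cases, so each case belongs to at most $p+1$ of them. Conditioning on the design and using (A.9) and Lemma 4(i), we get
$$E\Big\|\sum_{J\text{ small}}\Xi_J\Big\|^2\le CE\sum_{J\text{ small}}(M_J\Pi_J)^2\le CR\sup_tE_t\{M^*\Pi_J^2I(\Pi_J\le\varepsilon T)\}\le C\varepsilon T^2. \tag{A.11}$$

*Step 4: large clusters.* Call an event *negligible* if $R\,P_t(J\text{ large, event})\to0$ for $t=x+h_2v$ and each fixed $v\in(-1,1)$. By (A.9), (A.10) and dominated convergence, such events may be ignored in expected sums of bounded functions over large clusters.

By (A.10), the event $\max(M^*,nG_+,nG_-)>M_0$ contributes at most $C/(\varepsilon M_0)$. We may therefore bound these variables by a constant $M_0$, and let $M_0\to\infty$ last. A large cluster then has $\Pi_J>\varepsilon T/M_0$, an event of probability $O(1/R)$. The following events are negligible.

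(a) The cluster has diameter above $h_0\Lambda^{-3}$. This follows from Lemma 4(iii) and $\Lambda\le5\log T$.

(b) The cluster comes within $\max(G_+,G_-,h_0\Lambda^{-3})$ of an end of the window. This follows from Lemma 4(ii) and (a), since $G_\pm/h_0\le M_0/N_0\to0$.

(c) $M_J\ne M^*$. Outside (b), every incomplete case counted by $M^*$ has cluster $J$, and it has $|v_i|<1$ for large $n$.

(d) Two complete cases outside the window, and within $10h_0$ of $t$, lie within $h_0\Lambda^{-3}$ of each other. This event has probability $O(1/\Lambda)$, so (A.10) applies.

Lemma 4(iii) and the continuity of $K$ now give, for a large cluster,
$$\Xi_J=M^*\Pi_J\big\{\pm|u_0|^p(\xi_{j_1}-\xi_{j_2})\mathbf K(v)+o_p(1)\big\}.$$
By Lemma 4(ii), for each integer $k\ge1$ and each $y>0$,
$$\frac Rk\,P_t(k\Pi_J>yT,\ u_0\in A)\to\frac{|A|}2\cdot\frac{p+1}{2(p-1)!\,y}.$$
This limit does not depend on $k$, so the law of $M^*$ drops out of (A.9). By Condition 2(2), $\pm(\xi_{j_1}-\xi_{j_2})$ has, given the design, the symmetric limit $\xi-\xi'$.

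Let $\mathcal V$ be uniform on $(-1,1)$ and independent of $\xi,\xi'$. For bounded continuous $\varphi$, we conclude that
$$E\sum_{J\text{ large}}\varphi(\Xi_J/T)\to\frac{(1-\pi_0)f_0}{2\,p!\,(p-1)!}\int_{-1}^1\!\int_\varepsilon^\infty E\varphi\{y|\mathcal V|^p(\xi-\xi')\mathbf K(v)\}\,\frac{dy}{y^2}\,dv. \tag{A.12}$$

*Step 5: the limit law.* We use the usual argument for locally dependent rare events; compare Arratia, Goldstein and Gordon (1989). Retain only the large clusters of diameter at most $h_0\Lambda^{-3}$. By (a), the expected number discarded tends to zero. Assign each retained cluster to the cell of length $2h_0$ containing its leftmost member.

Suppose another retained cluster lies within two cells of $J$. If it shares a case with $J$, then (b) occurs. Otherwise (d) occurs. So the expected number of retained clusters with such a neighbor tends to zero.

Let $I_l$ indicate that cell $l$ has a retained cluster, and put
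$$\omega_l=\exp\Big(\mathrm i\theta^T\sum_{J\text{ retained in cell }l}\Xi_J/T\Big)-1,\qquad \Phi_l=E\prod_{k\le l}(1+\omega_k).$$
The variable $\omega_l$ depends only on data within $2h_0$ of cell $l$. It is therefore independent of $(\omega_k)_{k\le l-3}$. Since $|\omega_l|\le2I_l$ and $|1+\omega_l|=1$,
$$|\Phi_l-(1+E\omega_l)\Phi_{l-1}|\le4\sum_{k=l-2}^{l-1}\{E(I_kI_l)+EI_k\,EI_l\}.$$
By (A.9) and (A.10), $\sum_lEI_l=O(1)$ and $\max_lEI_l=O(h_0/h_2)$. Together with the preceding paragraph, this shows that the right sides sum to $o(1)$. Hence
$$E\exp\Big(\mathrm i\theta^T\sum_{J\text{ large}}\Xi_J/T\Big)=\exp\Big\{E\sum_{J\text{ large}}\big(e^{\mathrm i\theta^T\Xi_J/T}-1\big)\Big\}+o(1).$$

Apply (A.12), and then let $\varepsilon\to0$ using (A.11). Since $\int_0^\infty(1-\cos ay)y^{-2}dy=|a|\pi/2$ and $E|\mathcal V|^p=1/(p+1)$, we obtain
$$(f_0T)^{-1}S^{-1}\sum_J\Xi_J\xrightarrow{d}\mathcal C.$$

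Finally, the expected number of complete cases in clusters is $O(R)=o(N_2)$. Deleting them from the sum in (A.3) changes that sum by $o_p(\sqrt{N_2})$. Given the design and the errors of the deleted cases, all $\Xi_J$ are fixed. The remaining sum satisfies Lindeberg's theorem conditionally, with a nonrandom limiting variance. Thus the two parts converge jointly to independent limits, and (A.8) gives (i)–(iii). ∎

**Proof of Theorem 4.** Along indices with $nh_0^2\ge1$, Theorem 1(ii) applies. The term of order $1/N_0$ can be removed from $\lambda_n$, since $\sqrt{N_2}/N_0\le\sqrt{h_2}$.

Along the other indices, apply Lemma 2 with $K^\dagger=K$ and $\chi(t)=I\{k(t)\ge1\}$. The imputed values lie in $\mathcal Y$, and $P\{\chi(t)=0\}\le e^{-aN_0}$. Since $m$ is Lipschitz near $x$,
$$\hat r(t)=\sum_jW_j(t)\xi_j+O(h_0),$$
where the Nadaraya–Watson weights satisfy $\|W\|_1\le1$. With this bound in place of Lemma 5(ii), the argument for (A.7) gives $E\{\sum_jW_j\xi_j-L(t)\}^2=o(N_0^{-1})$. Also $N_0h_0^2<h_0\to0$, so (A.1) holds.

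Lastly, $\sqrt{N_2}\,\bar d_n=O(h_0\sqrt{N_2})=O(\sqrt{h_2})$. The terms involving $d_n$ can therefore be removed from (A.2). ∎
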